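# Tight Space Bounds for Point Queries on Skewed Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cormode and Muthukrishnan showed that $O(\varepsilon^{-\min\{1,1/z\}}\ln 1/\delta)$ counters answer point queries on a Zipf stream with skew $z$, under insertions and deletions, with error $\varepsilon\|a\|_1$ and failure probability $\delta$. We find the optimal error for $m$ words of space, up to constant factors, for every fixed $z>0$ and every $0\le\delta\le 1/3$. We assume that the domain size $n$ lies between a large constant multiple of $m$ and a polynomial in $m$, and that counts may reach a large enough polynomial in $n$.

For $z>1$, the factor $\ln 1/\delta$ is necessary while it is at most $L=\ln(n/m)$. Beyond that point it can be replaced by $(\ln 1/\delta)^{1/(2z)}L^{1-1/(2z)}$, which is optimal until a deterministic sketch becomes smaller. The lower bound applies to every algorithm that handles streams of unrestricted length, and it needs only frequencies within an arbitrarily small constant factor of the Zipf law. Its main ingredient is a coupling which hides $t$ copies of an item at $O(t^2)$ times the entropy cost of hiding one.

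**Keywords:** data streams, point queries, Zipf distribution, linear sketches, lower bounds.

## 1 Introduction

Item frequencies in network traffic and in text are often modeled by a Zipf law: the $j$th largest of $n$ counts is a fraction $c_zj^{-z}$ of the total. A summary of such a stream can be much smaller than one built for arbitrary data. Cormode and Muthukrishnan [7] quantified this for *point queries*, which ask for one count $a_i$ to within $\varepsilon\|a\|_1$. They proved that a Count-Min sketch with $O(\varepsilon^{-\min\{1,1/z\}}\ln 1/\delta)$ counters suffices, and that for $z>1$ any summary needs $\Omega(\varepsilon^{-1/z})$ bits.

These bounds differ by the word size and by the entire dependence on $\delta$. That dependence matters when one summary must serve very many inputs or queries, and the case $\delta=0$ is that of deterministic summaries. We study the whole range. For a budget of $m$ words, put
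$$\lambda=\min\{n,\lceil\ln 1/\delta\rceil\},\qquad L=\ln\frac nm,\qquad k=\Big\lceil\frac{m}{\min\{\lambda,L\}}\Big\rceil,\qquad h=\max\{k,\lambda\},$$
and define a quantity $\mathrm{err}$ by the following table.

| Skew | $\mathrm{err}$ | Order of $c_z$ |
|---|---|---|
| $0<z<\frac12$ | $\sqrt{\lambda/m}\;n^{1/2-z}$ | $n^{z-1}$ |
| $z=\frac12$ | $\sqrt{(\lambda/m)\ln(2n/h)}$ | $n^{-1/2}$ |
| $\frac12<z<1$ | $\sqrt{\lambda/m}\;h^{1/2-z}$ | $n^{z-1}$ |
| $z=1$ | $\ln(1+\sqrt{\lambda/k})/\sqrt m$ | $1/\ln n$ |
| $z>1$ | $\sqrt{\min\{\lambda,k\}/m}\;k^{1/2-z}$ | $1$ |

Suppose that $\ln^2n\le m\le n/C_0$ for a large constant $C_0$, and that a word holds counts up to $N\ge n^{4z+4}$. Our contributions are as follows.

1. We give a linear sketch of $O(m)$ words with $\varepsilon=O(c_z\min\{1,\mathrm{err}\})$, provided that $\lambda\le k$ or $n\le m^{O(1)}$ (Theorem 5.1). As usual for sketching matrices, random bits are not charged.

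2. We prove that every algorithm using $m$ words has $\varepsilon=\Omega(c_z\min\{1,\mathrm{err}\})$ (Theorem 5.2). The hard inputs follow the Zipf law to within a factor $1+\eta$, for any fixed $\eta>0$. For algorithms that are not linear sketches, the proof uses streams of unrestricted length.

3. For $z>1$, and $n$ a large enough polynomial in $1/\varepsilon$, it follows that the optimal number of words is
$$\Theta\Big(\min\Big\{\varepsilon^{-\frac1z}\lambda,\ \ \varepsilon^{-\frac1z}\lambda^{\frac1{2z}}(\ln n)^{1-\frac1{2z}},\ \ \varepsilon^{-\frac2{2z-1}}(\ln n)^{\frac{2z-2}{2z-1}}\Big\}\Big).\tag{1.1}$$

The first term of (1.1) is the bound of [7]. The third can be obtained from the deterministic sketch of Nelson, Nguyễn and Woodruff [20]. To our knowledge, the middle term and the matching lower bound are new. The gain can be polynomial. For $z=2$ and $\ln 1/\delta=\varepsilon^{-1/6}$, both earlier methods use $\varepsilon^{-2/3}$ words, while the optimum is $\varepsilon^{-13/24}$, ignoring logarithms.

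Most of the work is in the lower bound. A simple entropy argument shows that one copy of an item can be hidden in sparse noise. To hide $t$ copies we cannot add $t$ independent samples of the noise, because the result would no longer be Zipf. We use one sample $t$ times, and repair its distribution after each use.

### 1.1 Map.

Section 2 fixes the model and Section 3 describes the sketch. Section 4 reviews earlier work and collects the facts we need. Section 5 proves the upper and lower bounds and gives two consequences.

## 2 Model and Queries

A vector $a\in\mathbb Z^n$, initially zero, receives updates that increase or decrease one entry. Every entry stays non-negative at all times. We write $a_1^*\ge a_2^*\ge\cdots$ for the sorted absolute values of the entries, and $a_{-k}$ for $a$ with its $k$ largest entries set to zero. Let $c_z=(\sum_{j\le n}j^{-z})^{-1}$.

Fix $z>0$ and $0<\eta\le1$. We call $a$ a *Zipf vector* if $\|a\|_1\le N$ and, for some $A>0$,
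$$Aj^{-z}\le a_j^*\le(1+\eta)Aj^{-z}\qquad(1\le j\le n).$$
Then $A\le c_z\|a\|_1\le2A$.

An algorithm using $m$ words is an automaton with at most $2^{m\lceil\log_2N\rceil}$ states. It may depend on a free random seed, and it may also toss fresh coins. It is an *$(\varepsilon,\delta)$ algorithm* if, for every stream whose final vector $a$ is Zipf and for every $i$, it estimates $a_i$ to within $\varepsilon\|a\|_1$ with probability at least $1-\delta$. Nothing is assumed about the length of the stream or the shape of the intermediate vectors. Linear sketches fit this model, since their counters can be reduced modulo a number larger than their final range.

We assume throughout that
$$\ln^2n\le m\le n/C_0,\qquad N\ge n^{4z+4},\qquad 0\le\delta\le1/3.\tag{2.1}$$
In particular $L\le k\le m$. The constant $C_0$, and the constants hidden in $O$, $\lesssim$ and $\asymp$, depend only on $z$, $\eta$, and the exponent $\beta$ when we assume $n\le m^\beta$.

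## 3 A Two-Stage Sketch

When $\lambda\le L$ we use the Count sketch [6]. With $O(k\lambda)=O(m)$ counters it has error at most $\|a_{-k}\|_2/\sqrt k$ with probability $1-e^{-\lambda}$. When $\lambda>L$ we use two known families of matrices.

FACT 3.1 ([3]). *There is a matrix $\Phi$ with $m_1=O(k\ln(en/k))$ rows and entries $\pm m_1^{-1/2}$ such that $\frac12\|w\|_2\le\|\Phi w\|_2\le2\|w\|_2$ whenever $w$ has at most $400k$ nonzero entries.*

FACT 3.2 (see [20]). *If $n\le m^\beta$, there is a multiple $\Psi$ of a 0/1 matrix, with $O(m)$ rows and $n$ unit columns, such that $|\langle\Psi_i,\Psi_j\rangle|\le2\beta/\sqrt m$ for $i\ne j$.*

The columns of $\Psi$ are the graphs of polynomials of degree at most $2\beta$ over a prime field of size about $\sqrt m$. Since $\lambda>L$, we have $m_1=O(m)$.

Let $G$ be $\Phi$ with its columns multiplied by independent random signs. Independently of $G$, choose a matrix $H$. If $\lambda\le k$, it has $m$ rows and independent uniform entries $\pm m^{-1/2}$. If $\lambda>k$, it is $\Psi$ with random column signs.

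**Update and Query Procedure.** We maintain $Ga$ and $Ha$. After scaling, these are $O(m)$ integers, which we keep modulo $2N+1$. To answer a query $i$, compute
$$\tilde a\in\arg\min_x\big(\|x\|_1+5\sqrt k\,\|Gx-Ga\|_2\big),\qquad \hat a_i=\tilde a_i+\langle H_i,\,Ha-H\tilde a\rangle ,$$
and return $\hat a_i$.

Recovering a sparse approximation and then querying the residual is the plan of [20], and also of the debiased lasso [22]. The convex program is the square-root lasso [4]. We make no attempt to optimize update or query time.

## 4 Skewed Streams: Background

**Related work.** Without deletions, counter-based algorithms achieve $O(\varepsilon^{-1/z})$ words deterministically for $z>1$ [5, 17]. With deletions, the main competitor to [7] is the Count sketch, which attains our upper bound when $\lambda\le L$ or $z<1/2$. Finer analyses of it on skewed data [1, 18] concern typical or average error. Nelson, Nguyễn and Woodruff [20] obtain deterministic error $O(\|a_{-k}\|_1/\sqrt m)$ from Facts 3.1 and 3.2. This is the case $\delta=0$ of our upper bound.

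For arbitrary distributions, Ganguly [10] proved an $\Omega(\varepsilon^{-2})$ bound for deterministic algorithms. Do Ba et al. [8] and Jowhari, Sağlam and Tardos [11] treat sparse recovery and heavy hitters at constant failure probability, using counts at geometrically spaced scales, as we do. Li, Nakos and Woodruff [14] show that $\ell_1$ heavy hitters need $\Omega(\varepsilon^{-1}\sqrt{\ln1/\delta})$ linear measurements when $\ln 1/\delta=O(\varepsilon^{-2})$.

The closest lower bound for skewed data is that of Kamath, Price and Woodruff [12]. They show that finding Zipf heavy hitters needs $\Omega(\min\{n^{1-z},n^{1-2z}\ln1/\delta\})$ bits, even without deletions. That bound is informative only for $z<1$. We borrow their device of adding a fixed Zipf vector to a hard instance.

**Tail bounds.** We will use $w_j^*\le j^{-1/\rho}\|w\|_\rho$ and $(w+w')^*_{j+l-1}\le w^*_j+w'^*_l$.

FACT 4.1. *Let $0<\rho_0<1/z<\rho_1$ be fixed, and let the $K_r$ be distinct powers of two. If $\|y_r\|_\rho^\rho\lesssim K_r$ for both $\rho=\rho_0$ and $\rho=\rho_1$, then $(\sum_rK_r^{-z}y_r)^*_j\lesssim j^{-z}$ for all $j$.*

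*Proof.* By geometric series, the terms with $K_r\le j$ sum to a vector of $\ell_{\rho_0}$ quasi-norm $O(j^{1/\rho_0-z})$. The others sum to one of $\ell_{\rho_1}$ quasi-norm $O(j^{1/\rho_1-z})$. In each, the entry of rank $\lceil j/2\rceil$ is $O(j^{-z})$. □

FACT 4.2. *Let $S$ be a finite sum of indicators adapted to a filtration, and let $\Lambda$ be the sum of their conditional probabilities given the past. Then $\mathsf ES^\rho\le\mathsf E\Lambda$ for $0<\rho\le1$, and $\mathsf ES^\rho\lesssim\mathsf E\Lambda+\mathsf E\Lambda^\rho$ for fixed $\rho>1$.*

*Proof.* The first claim follows from $S^\rho\le S$. For the second, summing the increments of $S^\rho$ gives $\mathsf ES^\rho\le\rho\,\mathsf E[\Lambda(S+1)^{\rho-1}]\lesssim\mathsf E\Lambda+\mathsf E[\Lambda S^{\rho-1}]$. Now apply Young's inequality. □

**Relative entropy.** We write $\mathrm{KL}$ for relative entropy and $\mathrm{Ber}(p)$ for the Bernoulli law.

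FACT 4.3. *For $0<p\le1/2$ and $\Delta=|q-p|$, we have $\mathrm{KL}(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(p))\asymp\Delta\ln(1+\Delta/p)$.*

*Proof.* The left side equals $p\,\psi(\frac{q-p}p)+(1-p)\,\psi(\frac{p-q}{1-p})$, where $\psi(x)=(1+x)\ln(1+x)-x$. On $[-1,\infty)$ we have $\psi(x)\asymp|x|\ln(1+|x|)$. □

FACT 4.4. *If $Q'\le2Q$ are probability measures, then $\mathrm{KL}(Q'\|P)\le2\,\mathrm{KL}(Q\|P)+\ln4$. In particular, $Q(\mathcal E)\ge1/2$ implies $P(\mathcal E)\ge\frac14e^{-2\mathrm{KL}(Q\|P)}$.*

*Proof.* Write $Q=(Q'+Q'')/2$. The average of $\mathrm{KL}(Q'\|P)$ and $\mathrm{KL}(Q''\|P)$ is at most $\mathrm{KL}(Q\|P)+\ln2$. For the second claim take $Q'=Q(\cdot\mid\mathcal E)$, so that $\mathrm{KL}(Q'\|P)\ge\ln(1/P(\mathcal E))$. □

## 5 Point Queries

### 5.1 Upper Bounds

THEOREM 5.1. *Assume (2.1), and suppose that $\lambda\le k$ or $n\le m^\beta$. There is a linear sketch with $O(m)$ counters such that, for every $a$ with $\|a\|_1\le N$ and every $i$, with probability at least $1-\delta$,*
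$$|\hat a_i-a_i|\lesssim\frac1{\sqrt m}\Big(\sum_{k<j\le h}a_j^*+\sqrt\lambda\,\|a_{-h}\|_2\Big).\tag{5.1}$$
*Hence there is an $(\varepsilon,\delta)$ algorithm using $O(m)$ words with $\varepsilon\lesssim c_z\min\{1,\mathrm{err}\}$.*

*Proof.* If $\lambda\le L$, then $h=k$ and (5.1) is the Count sketch guarantee. So let $\lambda>L$. Put $T_1=\sum_{k<j\le h}a^*_j$ and $T_2=\|a_{-h}\|_2$. Write $a=a'+a''$, where $a''=a_{-2h}$.

*The far tail.* As a function of the column signs, $\|Ga''\|_2$ is convex and has mean at most $T_2$. We bound its Lipschitz constant by a block argument like that of [13]. Split the sorted entries of $a''$ into blocks of size $k$. The largest entry of each block is at most the root mean square of the preceding $k$ entries of $a$, and these lie in $a_{-h}$. So the squares of the block maxima sum to at most $T_2^2/k$.

By Fact 3.1 and the Cauchy–Schwarz inequality, the Lipschitz constant is at most $2T_2/\sqrt k$. Talagrand's inequality [21] says that a convex 1-Lipschitz function of independent signs exceeds its mean by $x$ with probability at most $Ce^{-cx^2}$. Thus, with probability at least $1-e^{-\lambda}/2$,
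$$\sqrt k\,\|Ga''\|_2\lesssim\sqrt h\,T_2.\tag{5.2}$$

*The first stage.* Split any vector $w$ into sorted blocks $w^0,w^1,\dots$ of size $400k$. Then $\sum_{l\ge1}\|w^l\|_2\le\|w\|_1/(20\sqrt k)$. Fact 3.1 gives $\|w^0\|_2\le2\|Gw\|_2+4\sum_{l\ge1}\|w^l\|_2$, so
$$\|w\|_2\le2\|Gw\|_2+\|w\|_1/(4\sqrt k).\tag{5.3}$$
Take $w=\tilde a-a'$, and let $S$ index the $k$ largest entries of $a$. Comparing the objective at $\tilde a$ with its value at $a'$ gives
$$\|w\|_1-2\|w_S\|_1+5\sqrt k\,\|Gw\|_2\le2\|a'_{-k}\|_1+10\sqrt k\,\|Ga''\|_2 .$$
By (5.3), $2\|w_S\|_1\le\frac12\|w\|_1+4\sqrt k\|Gw\|_2$. Also $\|a'_{-k}\|_1\le T_1+\sqrt h\,T_2$. Using (5.2), and (5.3) once more, we obtain
$$\|w\|_1+\sqrt k\,\|w\|_2\lesssim T_1+\sqrt h\,T_2.\tag{5.4}$$

*The second stage.* We have $\hat a_i-a_i=\sum_{j\ne i}\langle H_i,H_j\rangle(a''-w)_j$, and $w$ is independent of $H$.

If $\lambda\le k$, then $T_1=0$ and $\|a''-w\|_2\lesssim T_2$. Given $H_i$, the error is a sum of independent signs whose coefficient vector has norm $O(T_2/\sqrt m)$. Hoeffding's inequality gives (5.1), except with probability $e^{-\lambda}/2$.

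If $\lambda>k$, then $h=\lambda$. The contribution of $w$ is at most $2\beta\|w\|_1/\sqrt m$, which is controlled by (5.4). By Hoeffding's inequality for the column signs, the contribution of $a''$ is $O(\sqrt{\lambda/m}\,T_2)$, except with probability $e^{-\lambda}/2$.

If $\lambda<n$, the total failure probability is at most $e^{-\lambda}\le\delta$. If $\lambda=n$, then $a''=0$ and the bound holds for every choice of signs.

Finally, substituting $a^*_j\lesssim c_z\|a\|_1j^{-z}$ in (5.1) gives error $O(c_z\,\mathrm{err}\,\|a\|_1)$. Always answering zero gives error $O(c_z\|a\|_1)$. □

The last step uses only an upper bound on $a_j^*$, so it also covers the "Zipf-like" vectors of [7].

For $z>1$ the seed can be stored within the same space bound. If $\lambda>k$, the version with $\delta=0$ has the same order of error. Otherwise $\lambda\le m$. There are at most $n(N+1)^n$ pairs $(a,i)$, so by the usual Chernoff argument some fixed list of $O(\delta^{-1}n\ln N)$ seeds fails with probability at most $2\delta$ on each pair. An index into this list fits in $O(m)$ words.

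### 5.2 Lower Bounds

THEOREM 5.2. *Assume (2.1). Every $(\varepsilon,\delta)$ algorithm that uses $m$ words has $\varepsilon\gtrsim c_z\min\{1,\mathrm{err}\}$.*

Multiplying $m$ by a constant changes $\mathrm{err}$ by only a constant factor, so this matches Theorem 5.1. The proof uses four lemmas. The first is a form of the known reduction from streaming algorithms to linear sketches [2, 10, 15]. We prove it here because we need $\delta$ to be preserved.

LEMMA 5.3. *An $(\varepsilon,\delta)$ algorithm with $W$ states yields a random pair $(\phi,g)$ with the following property. The map $\phi$ is a homomorphism from $\mathbb Z^n$ to an abelian group of order at most $W$, and $\Pr[\,|g(\phi(a),i)-a_i|>\varepsilon\|a\|_1]\le\delta$ for every Zipf vector $a$ and every $i$.*

*Proof.* Fix the seed and consider sequences of unit updates. Call a sequence *null* if its net effect is zero. A *class* is a nonempty set of states that is closed under null sequences, and in which null sequences lead from any state to any other with positive probability. Distinct classes are disjoint, and from every state some null sequence can reach a class.

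For a class $\mathcal C$ and $x\in\mathbb Z^n$, let $\mathcal C+x$ be the set of states reachable from $\mathcal C$ by sequences of net effect $x$. This set is closed under null sequences. From any of its states, a sequence of effect $-x$ returns to $\mathcal C$. From there a null sequence, followed by one of effect $x$, can reach any prescribed state of $\mathcal C+x$. So $\mathcal C+x$ is a class, and we have an action of $\mathbb Z^n$ on classes. The stabilizer of $\mathcal C$ has index at most $W$. Let $\phi_{\mathcal C}$ be the quotient map.

There are finitely many transition graphs on $W$ states. Choose $\ell$ so that, in each of them, null sequences of length at most $\ell$ realize all null reachability. A *mixing phase* consists of many independent uniformly random null sequences of length at most $\ell$, the empty one included. This is a Markov chain that is irreducible and aperiodic on each class.

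Consider the following stream: insert $\ell$ copies of every item, mix, insert $a$, mix again, and delete $\ell$ copies of every item. No count becomes negative, and the final vector is $a$. Let the length of the mixing phases tend to infinity. In the limit, the first phase ends in a random class $\mathcal C$ whose law does not depend on $a$. The second ends in the stationary distribution of $\mathcal C+a$.

The limiting law of the answer therefore depends only on the seed, $\mathcal C$, $\phi_{\mathcal C}(a)$ and $i$. By bounded convergence, its failure probability is at most $\delta$. Take $\phi=\phi_{\mathcal C}$, and absorb the remaining randomness into $g$. □

This is the only step that uses long streams, and linear sketches do not need it.

**Hiding one copy of an item.** Fix a homomorphism $\phi$ into an abelian group of order at most $N^M$. Fix $0<K<n$ and put $p=K/n$. A *slot* is a pair $u=(\ell,j)$ of a level $\ell\ge0$ and an item $j$. Its value is $v_u=2^\ell e_j$, where $e_j$ is the $j$th unit vector. For an array $X$ indexed by slots, put $v(X)=\sum_uX_uv_u$.

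Let $X$ have independent $\mathrm{Ber}(p)$ entries on the slots of levels $0,\dots,s$, and let $Y_s=\phi(v(X))$. Define
$$\kappa(s,i)=\mathrm{KL}\big(\,Y_s\mid X_{(s,i)}=1\ \big\|\ Y_s\,\big).$$

LEMMA 5.4. $\displaystyle\sum_{s\ge0}\frac1n\sum_{i=1}^n\kappa(s,i)\le\frac{M\ln N}K$.

*Proof.* Given level $s$ of $X$, the variable $Y_s$ is a translate of a copy of $Y_{s-1}$, where $Y_{-1}=0$. So the mutual information between $Y_s$ and level $s$ is the entropy increment $\mathsf H(Y_s)-\mathsf H(Y_{s-1})$. The bits of that level are independent, so this is at least $\sum_i\mathsf I(X_{(s,i)};Y_s)\ge p\sum_i\kappa(s,i)$. The increments sum to at most $M\ln N$. □

**Hiding many copies.** Fix $s$, $i$ and an integer $t\ge1$. Let $o=(s,i)$, and let $U$ be the set of all other slots of level at most $s$. Take one $\mathrm{Ber}(p)$ array and $t$ further $\mathrm{Ber}(p/t)$ arrays on $U$, with all entries independent, and let $w$ be the sum of their values. Let $P^1$ be the law of $w+tv_o$. Let $P^0$ be the law of $w+\mathrm{Bin}(t,p)\,v_o$, with an independent binomial. Neither law depends on $\phi$.

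Put $\rho_0=1/(2z)$. Put $\rho_1=2$ if $z>1/2$, and $\rho_1=2/z$ otherwise.

LEMMA 5.5. *There is a constant $c_0>0$ with the following property. Let $\mu=t^2M/K$, and suppose that*
$$K\le c_0n,\qquad M\le c_0K\ln(n/K),\qquad \mu\le4K,\qquad \kappa(s,i)\le100M/K.$$
*Then there are jointly distributed non-negative integer vectors $x^0,x^1$ such that:*

*(i) always $\phi(x^1)=\phi(x^0)$ and $x^1_i-x^0_i\ge2^st/2$;*

*(ii) each $x^\nu$ is always entrywise at most $2^s(y+y'+te_i)$, for some non-negative vectors $y,y'$ with*
$$\|y\|_\rho^\rho\lesssim K,\qquad\|y'\|_\rho^\rho\lesssim\sqrt{\mu K}+\mu\,t^{\max\{\rho-2,0\}}\qquad(\rho\in\{\rho_0,1/z,\rho_1\});$$

*(iii) $\mathrm{KL}(x^\nu\|P^\nu)\lesssim1+\mu$ for $\nu=0,1$.*

The repair step in the proof is a coordinate-by-coordinate coupling in the manner of Marton [16]. Spending a $1/t$ fraction of the noise in each round was suggested by reverse hypercontractivity [19].

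*Proof.* Write $\kappa=\kappa(s,i)$. Draw an element from the law of $Y_s$ given $X_o=1$, and then draw an array $D$ from the law of $X$ given that $Y_s$ equals this element. Call the law of $D$ by $Q$. Its density with respect to the law of $X$ is a function of $Y_s$, so $\mathrm{KL}(Q\|X)=\kappa$.

Order the slots with $o$ first, and put
$$q_u=\Pr[D_u=1\mid D_{<u}],\qquad\Delta_u=|q_u-p|,\qquad d_u=\Delta_u\ln(1+\Delta_u/p).$$
These are functions of $D_{<u}$. The chain rule and Fact 4.3 give
$$\sum_u\mathsf Ed_u\lesssim\kappa.\tag{5.5}$$
Let $\pi_q$ be the coupling of $\mathrm{Ber}(q)$ and $\mathrm{Ber}(p)$ in which the two bits differ with probability $|q-p|$.

*Construction.* Start with a $\mathrm{Ber}(p)$ array $X^0$ on $U$. In round $r=1,\dots,t$, perform three steps.

1. *Exchange.* Draw $D^r$ from the law of $X$ given $Y_s=\phi(v(X^{r-1})+v_o)$.
2. *Repair.* Independently for each $u\in U$, draw $X^r_u$ as the second coordinate of $\pi_{q_u}$, given that the first is $D^r_u$. Here $q_u$ is evaluated at $D^r_{<u}$.
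3. *Record.* Draw independent $\mathrm{Ber}(p/t)$ bits $Z^r_u$ for $u\in U$. If $X^r_u=D^r_u$, set $F^r_u=J^r_u=Z^r_u$. Otherwise set $F^r_u=X^r_u$ and $J^r_u=D^r_u$.

Suppose that $X^{r-1}$ is a $\mathrm{Ber}(p)$ array. Then $D^r$ has law $Q$, and the joint law of $(D^r,X^r)$ is
$$Q(D^r_o)\prod_{u\in U}\pi_{q_u}(D^r_u,X^r_u).$$
Every factor in the product has second marginal $\mathrm{Ber}(p)$. Hence $X^r$ is again a $\mathrm{Ber}(p)$ array, and it is independent of $D^r_o$. Moreover, given $X^r$ and $D^r_{<u}$, the bit $D^r_u$ is distributed as the first coordinate of $\pi_{q_u}$ given the second. By induction, these statements hold in every round.

Define
$$x^1=v(X^0)+\sum_rv(F^r)+tv_o,\qquad x^0=v(X^t)+\sum_rv(J^r)+\sum_rD^r_o\,v_o.$$
On $U$ we have $D^r+F^r=X^r+J^r$. The exchange step therefore gives
$$\phi\big(v(X^{r-1})+v(F^r)+v_o\big)=\phi\big(v(X^r)+v(J^r)+D^r_ov_o\big).$$
Summing over $r$ and cancelling gives $\phi(x^1)=\phi(x^0)$.

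*Relative entropy.* We look at slot $u\in U$ in round $r$ in two ways.

- In the *forward view* we condition on all earlier rounds, on $D^r$, and on $F^r_{<u}$. The recorded bit is $F^r_u$.
- In the *backward view* we condition on all later rounds, on $X^r$, and on $D^r_{<u}$ and $J^r_{<u}$. The recorded bit is $J^r_u$.

Later rounds depend on round $r$ only through $X^r$. So in either view $q_u$ is known, one of the bits $D^r_u,X^r_u$ is known, and the other has its conditional law under $\pi_{q_u}$. If the known bit is 0, the other differs from it with probability at most $\Delta_u/(1-p)\le2\Delta_u$. If the known bit is 1, the other differs with probability at most $\Delta_u/p$.

The recorded bit equals the unknown bit when the two differ, and equals $Z^r_u$ otherwise. Its conditional probability of being 1 is therefore within $2\Delta_u$ of $p/t$. By Fact 4.3, its conditional relative entropy with respect to $\mathrm{Ber}(p/t)$ is
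$$O\big(\Delta_u\ln(1+2t\Delta_u/p)\big)=O(t\,d_u).$$

Apply the chain rule to $X^0,F^1,\dots,F^t$ in this order. By convexity, each term is bounded by its counterpart in the forward view. With (5.5), the relative entropy with respect to the product law that defines $P^1$ is $O(t^2\kappa)$.

Do the same for $X^t,(D^t_o,J^t),\dots,(D^1_o,J^1)$, using the backward view. Each $D^r_o$ is independent of everything before it in this order, and adds $O(\kappa)$ relative to $\mathrm{Ber}(p)$. Data processing now gives
$$\mathrm{KL}(x^\nu\|P^\nu)\lesssim t^2\kappa\lesssim\mu\qquad(\nu=0,1).\tag{5.6}$$

*Norms.* Consider $x^1$. Let $\xi^r_u$ indicate that $D^r_u=0$ and $X^r_u=1$, so that $F^r_u\le Z^r_u+\xi^r_u$. Take
$$y=2^{-s}v\Big(X^0+\sum_rZ^r\Big),\qquad y'=2^{-s}v\Big(\sum_r\xi^r\Big).$$
By Fact 4.2, $\mathsf E(X^0_u+\sum_rZ^r_u)^\rho\lesssim p$. Summing over the $n$ slots of a level gives $O(K)$.

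In the forward view, $\xi^r_u$ has conditional probability at most $2\Delta_u$, and the law of $\Delta_u$ is the same in every round. Fact 4.2 and Jensen's inequality give
$$\mathsf E\Big(\sum_r\xi^r_u\Big)^\rho\lesssim t\,\mathsf E\Delta_u+t^{\max\{\rho,2\}}\,\mathsf E\Delta_u^2.$$
Since $d_u\ge\Delta_u^2/(p+\Delta_u)$, we have $\Delta_u^2\le2d_u$ and $\Delta_u\le\sqrt{pd_u}+d_u$. By (5.5) and Cauchy–Schwarz, the sum over one level is at most a constant times
$$t\sqrt{K\kappa}+t^{\max\{\rho,2\}}\kappa\lesssim\sqrt{\mu K}+\mu\,t^{\max\{\rho-2,0\}}.$$
The level weights $2^{\ell-s}$ are geometric, so the bounds in (ii) hold in expectation.

For $x^0$, use $X^t$ in place of $X^0$, let $\xi^r_u$ indicate that $X^r_u=0$ and $D^r_u=1$, and use the backward view. By Markov's inequality, (ii) holds for both vectors with probability at least $3/4$.

*The queried entry.* If $\Delta_u>\sqrt p$, then $d_u\ge\frac12\Delta_u\ln(1/p)$. Hence for every slot, including $o$,
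$$\mathsf E\Delta_u\le\sqrt p+O(\kappa/\ln(1/p))\lesssim\sqrt{c_0}.$$
We have $\mathsf ED^r_o\le p+\Delta_o$ and $\mathsf E(X^t_u+\sum_rJ^r_u)\le2p+2t\,\mathsf E\Delta_u$. It follows that $\mathsf Ex^0_i\lesssim\sqrt{c_0}\,2^st$. For small $c_0$, therefore, $x^0_i\le2^st/2$ with probability at least $3/4$. On the other side, $x^1_i\ge2^st$ always.

Condition on this event together with (ii). The joint probability is at least $1/2$. Now (i) and (ii) always hold, and (iii) follows from (5.6) and Fact 4.4. □

**Building Zipf inputs.** A single value of $K$ is enough for most skews. For $z=1/2$ and $z=1$ we need several at once.

LEMMA 5.6. *Let $n$ be large and $N\ge n^{4z+4}$. Let $1\le K_1<\dots<K_R$ be powers of two with $K_r\le c_0n$ and $M\le c_0K_r\ln(n/K_r)$. Let $t_r\ge1$ be integers, and put $\mu_r=t_r^2M/K_r$ and $\tau=\sum_rt_rK_r^{-z}$. Suppose that:*

- *$\tau\le1$, and $\mu_r\le4K_r$ for all $r$;*
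- *if $z\le1/2$, then $\mu_r\le4K_1$ for all $r$;*
- *if $z<1/2$, then $M\le K_1$.*

*Then every $(\varepsilon,\delta)$ algorithm with at most $N^M$ states and $\varepsilon\le c_1c_z\tau$ has $\delta\ge\exp(-C_1\sum_r(1+\mu_r))$. The constants $c_1,C_1>0$ depend only on $z$ and $\eta$.*

*Proof.* Take $(\phi,g)$ from Lemma 5.3. Independently, choose a uniform item $i$ and a uniform integer $s\in[\frac13\log_2N,\frac23\log_2N]$. Put $s_r=s-\lceil z\log_2K_r\rceil$, which is non-negative. Let $\kappa_r$ denote $\kappa(s_r,i)$ for the parameter $K_r$.

There are at least $\frac14\log_2N$ choices of $s$, so Lemma 5.4 gives $\mathsf E\kappa_r\le3M/K_r$. Let $T=\{r:\kappa_r\le100M/K_r\}$. By two applications of Markov's inequality, with probability at least $1/2$ we have $\sum_{r\in T}t_rK_r^{-z}\ge\tau/2$. Fix $(\phi,g,s,i)$ for which this holds.

Apply Lemma 5.5 with parameters $(K_r,s_r,i,t_r)$, independently for each $r\in T$. Let $x^0$ and $x^1$ be the sums of the resulting vectors. Then
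$$\phi(x^1)=\phi(x^0),\qquad x^1_i-x^0_i\ge2^s\tau/8.$$

We claim that $(x^\nu)^*_j\lesssim2^sj^{-z}$. By part (ii) of Lemma 5.5,
$$2^{-s}x^\nu\le\sum_{r\in T}K_r^{-z}y_r+\sum_{r\in T}K_r^{-z}y'_r+\tau e_i.$$
The last term has one nonzero entry, which is at most 1. Fact 4.1 handles the first sum. If $z>1/2$, it also handles the second, because then $\rho_0,\rho_1\le2$ and $\mu_r\le4K_r$. If $z\le1/2$, the triangle inequality gives
$$\Big\|\sum_{r\in T}K_r^{-z}y'_r\Big\|_{1/z}\lesssim\sum_r(\mu_r/K_r)^{z/2}+\sum_rt_rK_r^{-z}(M/K_r)^z.$$
The first series on the right is $O(1)$, since $\mu_r\le4K_1$. The second is at most $\tau$ when $z<1/2$. When $z=1/2$ it equals $\sum_r(\mu_r/K_r)^{1/2}=O(1)$. This proves the claim.

Let $B$ be a large constant and $A=B2^s$. Put $b_j=\lceil Aj^{-z}\rceil$ and $a^\nu=b+x^\nu$. Clearly $(a^\nu)^*_j\ge Aj^{-z}$. For $0<\theta<1$, using $2^s\ge n^z$,
$$(a^\nu)^*_j\le b_{j-\lfloor\theta j\rfloor}+(x^\nu)^*_{\lfloor\theta j\rfloor+1}\le Aj^{-z}\big((1-\theta)^{-z}+O(\theta^{-z}/B)\big).$$
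Choosing $\theta$ small and then $B$ large makes this at most $(1+\eta)Aj^{-z}$. Also $\|a^\nu\|_1\le2A/c_z\le2BnN^{2/3}\le N$. So $a^0$ and $a^1$ are Zipf vectors.

If $c_1<1/(32B)$, the permitted error on either vector is less than $2^s\tau/16$. They have the same image under $\phi$, so $g$ errs on at least one of them. Let $\mathcal E$ be the set of Zipf vectors on which $(\phi,g)$ errs at $i$. For some $\nu$, we have $\Pr[a^\nu\in\mathcal E]\ge1/2$.

Let $P^\nu_T$ be the law of $b$ plus one independent sample from the law $P^\nu$ of each $r\in T$. By part (iii) of Lemma 5.5, $\mathrm{KL}(a^\nu\|P^\nu_T)\lesssim\sum_r(1+\mu_r)$. Fact 4.4 gives
$$P^\nu_T(\mathcal E)\ge\exp\Big(-O\Big(\sum_r(1+\mu_r)\Big)\Big).$$

The choice of $(T,\nu)$ depended on $(\phi,g)$. However, each of the $2^{R+1}$ possible laws $P^\nu_T$ depends only on $s$ and $i$. So the guarantee of Lemma 5.3 implies $\mathsf E\sum_{T,\nu}P^\nu_T(\mathcal E)\le2^{R+1}\delta$. The displayed bound holds for one term of this sum with probability at least $1/2$, and the lemma follows. □

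*Proof of Theorem 5.2.* Put $\lambda'=\max\{\lambda,L\}$, and note that $\lambda'\le h$. The median of $O(\lambda'/\lambda)$ independent copies of the algorithm has the same $\varepsilon$, and fails with probability less than $e^{-20C_1\lambda'}$. It has at most $N^M$ states, where
$$M=C_2m\lambda'/\lambda\le C_2kL$$
for a constant $C_2$.

Choose a constant $C_3$ that is large in terms of $C_2$, $c_0$ and $z$, and then choose $C_0$ large. Call a power of two *admissible* if it lies in $[C_3k,n/C_3]$. For admissible $K$ we have $K\ln(n/K)\ge C_3kL/2$. Hence
$$K\le c_0n,\qquad M\le c_0K\ln(n/K),\qquad M/K\le L,\qquad K^{-z}\le1/2.$$
There are at most $\log_2(n/k)\le3L$ admissible values.

For $k\le x\le n$, let $K(x)$ be the least admissible value that is at least $x$, or the largest admissible value if there is none. Then $K(x)\asymp x$. Choose values $K_1<\dots<K_R$ and budgets $\omega_r$ as follows.

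| Case | Values $K_r$ | Budget $\omega_r$ |
|---|---|---|
| $z<\frac12$ | $K(n)$ | $\min\{\lambda',K_1\}$ |
| $z=\frac12$ | all from $K(h)$ to $K(n)$ | $\min\{\lambda'/R,K_1\}$ |
| $\frac12<z<1$ | $K(h)$ | $\min\{\lambda',K_1\}$ |
| $z=1$, $\lambda>k$ | all from $K(k)$ to $K(\lambda)$ | $\min\{\lambda,K_r\}$ |
| $z=1$, $\lambda\le k$; or $z>1$ | $K(k)$ | $\min\{\lambda',K_1\}$ |

In every case $\sum_r\omega_r\le3\lambda'$. Set $t_r=\lceil\sqrt{\omega_rK_r/M}\rceil$. Then $\mu_r\le\max\{4\omega_r,M/K_r\}$, and $M/K_r\le L\le K_1$. So the conditions on $\mu_r$ in Lemma 5.6 hold, and
$$\sum_r(1+\mu_r)\le3L+12\lambda'+2L\le20\lambda'.$$
For $z<1/2$ we also have $M\le C_2m\ln(n/m)\le K_1$, because $n/m\ge C_0$.

Next we check that
$$\tau\ge\sum_r\sqrt{\omega_r/M}\;K_r^{1/2-z}\gtrsim\mathrm{err}.$$
Recall that $\lambda'/M\asymp\lambda/m$.

- In the first and third cases, $\omega_1\asymp\lambda'$, which gives the bound directly.
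- In the second case, $\omega_r\asymp\lambda'/R$ and $R\asymp\ln(2n/h)$, so the sum has order $\sqrt{R\lambda/m}$.
- In the fourth case, $M\asymp m$ and $\omega_r\asymp K_r$. Each of the $R\asymp1+\ln(\lambda/k)$ terms has order $m^{-1/2}$.
- In the last case, $\omega_1=\lambda'$ if $\lambda\le k$. If $\lambda>k$, then $\omega_1\ge k$ and $M\asymp m$.

If $\tau>1$, decrease the $t_r$ one unit at a time, discarding any that reach zero, until $\tau\le1$. The other conditions are preserved, and we stop with $\tau>1/2$. Thus $\tau\gtrsim\min\{1,\mathrm{err}\}$.

The failure probability of the median is smaller than Lemma 5.6 permits when $\varepsilon\le c_1c_z\tau$. Hence $\varepsilon>c_1c_z\tau$. □

### 5.3 Two consequences

COROLLARY 5.7. *Fix $z>1$ and $\beta_2\ge\beta_1>2/(2z-1)$. Let $\varepsilon$ be small enough, $\varepsilon^{-\beta_1}\le n\le\varepsilon^{-\beta_2}$, $N\ge n^{4z+4}$ and $0\le\delta\le1/3$. Then the least number of words used by an $(\varepsilon,\delta)$ algorithm is given by (1.1), with constants that may also depend on $\beta_1,\beta_2$.*

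*Proof.* For $z>1$ we have $c_z\asymp1$ and
$$\mathrm{err}\asymp\min\big\{(\lambda/m)^z,\ \sqrt{\lambda/L}\,(L/m)^z,\ m^{1/2-z}L^{z-1}\big\}.$$
For $m$ within a constant factor of (1.1), conditions (2.1) hold, $n\le m^{O(1)}$, and $L\asymp\ln n$. Solve each of the three terms for $m$, and apply Theorems 5.1 and 5.2. □

The second consequence concerns real-valued sketches. The Gelfand width $d^m(B^n_\rho,\ell_\infty)$ is the infimum, over real $m\times n$ matrices $W$, of $\max\{\|x\|_\infty:Wx=0,\ \|x\|_\rho\le1\}$. The corresponding widths in $\ell_q$, for $\rho<q\le2$, were found in [9].

COROLLARY 5.8. *Fix $0<\rho<1$ and $\beta>1$. For $C_0m\le n\le m^\beta$,*
$$d^m(B^n_\rho,\ell_\infty)\asymp m^{1/2-1/\rho}\,\big(\ln(n/m)\big)^{1/\rho-1}.$$

*Proof.* Let $z=1/\rho$ and $k\asymp m/L$. The proof of (5.1) with $\delta=0$ is valid for real vectors. It bounds $\|x\|_\infty$ by $O(\|x_{-k}\|_1/\sqrt m)=O(k^{1-z}/\sqrt m)$ for kernel vectors with $\|x\|_\rho\le1$. Rescaling $m$ by a constant gives the upper bound, which is in essence that of [20].

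For the lower bound, first let $W$ have integer entries. Let $\phi(x)=Wx\bmod N$ for a very large $N$, so that we may take $M=m$. Take an admissible $K\asymp m/L$ and $t=\lceil K/\sqrt m\rceil$. By Lemma 5.4, some $i$ and some $s\le\frac23\log_2N$ have $\kappa(s,i)\le100m/K$.

Lemma 5.5 gives a vector $x=x^1-x^0$ with $\|x\|_\rho\lesssim2^sK^z$, $x_i\ge2^st/2$ and $Wx\equiv0\pmod N$. For $N$ large enough this forces $Wx=0$. The ratio $\|x\|_\infty/\|x\|_\rho$ is $\Omega(K^{1-z}/\sqrt m)$. Real matrices follow by rational approximation and compactness of the unit ball. □

## 6 Conclusions

Under (2.1), we have determined the optimal error of point queries on Zipf streams with deletions whenever $\lambda\le k$ or $n$ is polynomial in the space. For $z>1$, the Count-Min bound of [7] is optimal, including the word size, for $\delta\ge m/n$. For much smaller $\delta$ it is not, and (1.1) gives the correct order.

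Two limits remain. When $\lambda>k$ and $n$ is superpolynomial in $m$, our lower bound still holds, but we do not give a matching sketch. Also, for nonlinear algorithms the lower bound relies on streams of unrestricted length. We have not addressed whether such algorithms can do better on short streams.
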